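\documentclass[10pt,reqno]{amsart}
\usepackage{amsthm,amsmath,amsfonts,amssymb,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Sph{\mathbb{S}^{d-1}}
\def\A{\mathcal{A}}
\def\GG{\mathcal{G}}
\def\one{\mathbf{1}}
\renewcommand{\d}{{\,\rm d}}
\allowdisplaybreaks

\title{Optimal Complexity of Stochastic Gradient Descent for Two-Layer Physics-Informed Neural Networks for the Poisson Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Physics informed neural networks (PINNs) are commonly trained by stochastic gradient descent (SGD) on freshly drawn collocation points, and this training is regarded as slow because the loss is ill-conditioned. We prove that it can attain the best rate available to any algorithm. Consider the Poisson equation on a smooth domain in $\R^d$, $d\ge3$, with the usual $L^2$ boundary penalty and a solution in $H^s$, $s>2+d/2$. A two-layer tanh network is widened in stages, and both layers of each new block are trained by averaged SGD with batch size one and no preconditioner. After $n$ steps the width is $O(n\log n)$ and, with high probability, the $H^2$ error is $O(n^{-(s-2)/d})$. No method using $n$ values of the source has a better rate. For $d\geq4$ the network converges in weaker norms faster than every deterministic method, and for $d\ge5$ it attains the optimal $H^1$ rate $n^{-(s-1)/d}$. Softplus networks with an $H^1$ boundary penalty attain these two rates for $d\ge2$ and $d\ge3$, respectively. With B-spline neurons, the whole training takes $O(n\log n)$ arithmetic operations. No lower bound on the eigenvalues of a Gram matrix is assumed.
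\end{abstract}

\maketitle

\section{Introduction}
A numerical method for partial differential equations (PDEs) is judged by the error it achieves with a given amount of work. For elliptic problems the benchmark is full multigrid, which reaches the discretization error after a bounded number of passes over the data \cite{Hackbusch}. Physics informed neural networks (PINNs) \cite{Raissi,DGM} dispense with the mesh and the linear solver, and minimize the PDE residual at sampled points by a general purpose optimizer. In experiments they are usually much slower than finite elements \cite{Grossmann}. The common explanation is the ill-conditioning of the loss \cite{WYP,DeRyck}, and the common remedies are preconditioning and second-order methods \cite{DeRyck,MZ}. It is thus natural to ask whether stochastic gradient descent (SGD) itself can be an efficient PDE solver.

One line of theory treats the empirical loss on a fixed set of points. Gao, Gu and Ng \cite{GGN} proved linear convergence of gradient descent for wide two-layer PINNs. Jin and Wu \cite{JW}, whose work is our starting point, analyzed SGD and stochastic gradient flow for the Poisson equation. Later works cover Adam \cite{GaoAdam} and general linear constraints \cite{Lyu}. In these results the rate and the width are governed by the smallest eigenvalue of a Gram matrix, which is studied in \cite{JW2} and which tends to zero as points are added. The error in the PDE solution is not estimated. Jin and Wu point out that their approach breaks down if new points are drawn at every step, since the Gram matrix becomes an operator with no positive lower bound. They leave this case open, together with the roles of the initialization and of the batch size.

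A second line treats the population loss. Convergence to the solution at infinite width is known for gradient flow \cite{JSC,SSC} and for second-order methods \cite{RSS}, and sublinear rates for projected (stochastic) gradient descent at finite width are given in \cite{NM}. Rates that are optimal in the number of \emph{samples} are known for minimizers of suitably modified losses \cite{BDPS}, and for kernel gradient descent with noisy data \cite{LBY}. These results either presuppose a minimizer or let the number of passes over the data grow. We know of no result in which the total number of \emph{gradient evaluations} used to train a PINN matches the complexity of the boundary value problem.

In this work we prove such a result. The network is widened in stages. Each new block is initialized at random, with a larger weight scale than the previous one, and is trained by averaged SGD with one new interior point and one new boundary point per step. Let $n$ be the total number of steps. Our contributions are as follows.
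\begin{itemize}
\item[(i)] For solutions in $H^s$, with $s>2+d/2$ arbitrarily large, the $H^k$ error is $O(n^{-(s-k)/d})$ for $k=2$ and for a range of smaller $k$, and width $O(n\log n)$ suffices (Theorem \ref{thm:main}).
\item[(ii)] No randomized algorithm using $n$ values of the source has a better rate, and for $k<2$ no deterministic algorithm has the same rate (Theorem \ref{thm:lower}).
\item[(iii)] Training the output weights with exact gradients, i.e., an infinite batch, saves at most a logarithmic factor in the number of steps (Theorem \ref{thm:batch}).
\item[(iv)] With B-spline neurons the same iteration needs $O(n\log n)$ operations (Theorem \ref{thm:spline}).
\end{itemize}
The key observation is that for a sigmoidal block with weights of size $\Lambda$, three requirements are met by one choice of parameters. The penalty $\gamma=\Lambda^3$ is what the loss needs in order to control the $H^2$ error. It also gives the interior and boundary samples the same stable step size. With this step size, the slowest interior and boundary modes that the block resolves both relax in $\Lambda^d$ steps, which is the number of resolved degrees of freedom.

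Several ingredients come from earlier work. Networks grown in stages of increasing frequency are used in \cite{AD,WL,ACLP}, and a multilevel stochastic gradient solver for boundary integral equations is proposed in \cite{LT}. We are not aware of an optimal bound on the number of gradient steps for these methods. The initialization is essentially that of Nguyen and Widrow \cite{NW}. The penalty is the least-squares weight of Bramble and Schatz \cite{BS}, who also used duality to treat weaker norms, and it agrees in order with the trace balancing rule of \cite{WYP}. The induction over stages follows full multigrid. For function approximation, related ideas appear in multilevel Monte Carlo approximation \cite{Krieg}, sieve SGD \cite{ZS}, noiseless kernel SGD \cite{BBG} and stochastic subspace correction \cite{GO}. We use the Radon transform approach to ridge approximation (cf.\ \cite{Petrushev}), the random feature comparison of \cite{Bach}, a perturbed form of the regret inequality of \cite{CLW}, and the averaging of \cite{PJ}. The lower bounds in (ii) are classical in nature \cite{Novak,Heinrich}; in particular, the advantage of randomization for elliptic problems was established by Heinrich \cite{Heinrich}.

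Section \ref{sec:pre} describes the scheme and the properties of the initialization. Section \ref{sec:sgd} contains the convergence analysis, Section \ref{sec:opt} treats optimality and cost, and Section \ref{sec:concl} discusses limitations. All proofs are in the appendices. We write $\|\cdot\|_k$ for the norm of $H^k(\Omega)$, $|\cdot|$ for the Euclidean norm, and $|v|_k=\|(1-\Delta_\partial)^{k/2}v\|_{L^2(\partial\Omega)}$, where $\Delta_\partial$ is the Laplace--Beltrami operator. The measures on $\Omega$ and $\partial\Omega$ are normalized to have mass one. The constant in $a\lesssim b$ may depend on $\Omega$, on $\sigma,\kappa,p$ introduced below, and on the Sobolev indices in the estimate. It never depends on the stage, the width, the scale ratio $q$ or the failure probability $\delta$.

\section{Preliminary}\label{sec:pre}

\subsection{Physics informed neural networks}
Let $\Omega\subset\R^d$, $d\ge2$, be a domain with $C^\infty$ boundary, contained in the unit ball. We consider
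\begin{equation}\label{eq:pde}
\Delta u=f\quad\text{in }\Omega,\qquad u=g\quad\text{on }\partial\Omega.
\end{equation}
For $\kappa\in\{0,1\}$ and $\gamma>0$, the population loss is
\[
\mathcal L(\phi)=\tfrac12\|\Delta\phi-f\|_0^2+\tfrac\gamma2|\phi-g|_\kappa^2 .
\]
The case $\kappa=0$ is the standard PINN loss, and $\kappa=1$ also penalizes the tangential gradient $\nabla_\partial$. For $z=(x,y)\in\Omega\times\partial\Omega$ put
\[
(\A v)(z)=\big(\Delta v(x),\ \sqrt\gamma\,v(y),\ \kappa\sqrt\gamma\,\nabla_\partial v(y)\big).
\]
With $\|\cdot\|$ the norm of $L^2(\Omega\times\partial\Omega)$, we have $\mathcal L(\phi)=\frac12\|\A(\phi-u)\|^2$. The vector $(\A u)(z)$ is computed from the data at $x$ and $y$.

\begin{assumption}\label{ass}
\begin{itemize}
\item[(i)] The derivative $\sigma^{(1+\kappa)}$ of the activation is a Schwartz function with nonzero integral.
\item[(ii)] $\beta:=\frac{d-3}{2}+\kappa\ge0$, i.e., $d\ge3$ if $\kappa=0$.
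\item[(iii)] $\|u\|_s\le1$ for some $s$ with $2+\frac d2<s\le p$, where $p$ is a given integer.
\end{itemize}
\end{assumption}

\begin{remark}
Condition (i) holds for tanh, the logistic sigmoid and erf with $\kappa=0$, and for softplus, GELU and SiLU with $\kappa=1$. The lower bound on $s$ is the Sobolev condition under which $f$ is continuous. The integer $p$ is arbitrary.
\end{remark}

A \emph{block} of width $m$ and scale $\Lambda$ is the two-layer network
\begin{equation}\label{eq:block}
\Phi(x;\theta)=\frac{1}{\sqrt m}\sum_{r=1}^m a_r\,\Lambda^{-\kappa}\sigma(w_r\cdot x+b_r),\qquad \theta=(a,W),\quad W=(w_r,b_r)_{r=1}^m .
\end{equation}
It is initialized by $a_r(0)=0$, $w_r(0)=\Lambda\omega_r$ and $b_r(0)=-\Lambda c_r$, where the pairs $(\omega_r,c_r)$ are independent and uniform on $\Sph\times[-2,2]$.

The scheme has three constants: $\eta_0\in(0,1]$, an integer $q\ge2$, and $m_0\geq1$. Stage $\ell=1,2,\dots$ uses a new, independent block with
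\begin{equation}\label{eq:param}
\Lambda=q^\ell,\qquad \gamma=\Lambda^{3-2\kappa},\qquad \eta=\eta_0/\gamma,\qquad T=q^{2p}\Lambda^d,\qquad m\ge m_0\Lambda^d\log\Lambda .
\end{equation}
We attach the index $\ell$ to these quantities only when needed. Let $\phi_0=0$. In stage $\ell$ we draw independent uniform points $z_t\in\Omega\times\partial\Omega$, and update all parameters of the new block by
\begin{equation}\label{eq:sgd}
\theta(t+1)=\theta(t)-\eta\nabla_\theta\tfrac12\big|\A\big(\phi_{\ell-1}+\Phi(\theta(t))-u\big)(z_t)\big|^2,\qquad 0\le t<T .
\end{equation}
The stage ends with
\begin{equation}\label{eq:avg}
\phi_\ell=\phi_{\ell-1}+\Phi(\bar\theta),\qquad \bar\theta=\frac1T\sum_{t<T}\theta(t).
\end{equation}
Thus $\phi_\ell$ is a two-layer network, and each sample is used once. The total number of steps $n_\ell=T_1+\dots+T_\ell$ lies in $[T_\ell,2T_\ell]$. With the smallest widths allowed in \eqref{eq:param}, $\phi_\ell$ has $O(n_\ell\log n_\ell)$ neurons.

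\subsection{The idea of convergence analysis}
The following heuristic explains \eqref{eq:param} and is not used in the proofs. Let $\kappa=0$. A neuron of scale $\Lambda$ is a smoothed indicator of a half-space. Hence the tangent kernel of a block acts like the Fourier multiplier $|\xi|^{-(d+1)}$ for $1\le|\xi|\le\Lambda$. The Laplacian of a neuron has size $\Lambda^2$ on a slab of thickness $\Lambda^{-1}$, so the parameter gradient of an interior residual has squared norm of order $\Lambda^3$. For a boundary residual it has order $\gamma$. The step size $\eta\approx\Lambda^{-3}$ is therefore stable for both, and the expected relaxation per step at frequency $\xi$ is
\[
\eta|\xi|^{4}|\xi|^{-(d+1)}\approx\Lambda^{-3}|\xi|^{3-d}\quad\text{in }\Omega,\qquad\quad
\eta\gamma|\xi|^{-d}\approx|\xi|^{-d}\quad\text{on }\partial\Omega .
\]
If $d\ge3$, both are at least $\Lambda^{-d}$ throughout $1\le|\xi|\le\Lambda$. So $O(\Lambda^d)$ steps should reduce the resolved error by any fixed factor.

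This does not give linear convergence within a stage. The Gram operator has no spectral gap, and the sampling noise excites modes near the cutoff, which relax slowly. The next block resolves these modes, and we prove that it removes them fast enough. This leads to the following result.

\begin{theorem}[informal statement]
Under Assumption \ref{ass}, if $\eta_0$ is small and $q,m_0$ are large, then with high probability the network obtained after $n$ steps of SGD has $H^k$ error $O(n^{-(s-k)/d})$ for $\max\{0,2-\beta\}\le k\le2$. These rates are optimal.
\end{theorem}

\subsection{Static randomness}
Fix a stage. We split the block into a linear part and a remainder,
\[
Sa=\Phi(\cdot\,;a,W(0)),\qquad N(\theta)=\Phi(\theta)-Sa ,
\]
and define
\begin{equation}\label{eq:Q}
\mu=\frac1{\eta T}=\frac{\Lambda^{-2\beta}}{\eta_0q^{2p}},\qquad
Q(v)=\min_{a\in\R^m}\big\{\|\A(Sa-v)\|^2+\mu|a|^2\big\}.
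\end{equation}
In terms of the Gram operator $G=(\A S)(\A S)^*$ we have $Q(v)=\mu\langle\A v,(G+\mu)^{-1}\A v\rangle$. In particular $Q^{1/2}$ is a seminorm, and $Q(v)^{1/2}\le\|\A v\|$. The following two properties take the place of a lower bound on $G$.

\begin{definition}
A block is \emph{admissible} if the following hold.
\begin{itemize}
\item[(B1)] $\|Sa\|_k\lesssim\Lambda^{k-2-\beta}|a|$ for all $a$ and for $k\in\{2+\beta,\,2p+2\}$.
\item[(B2)] There is a linear operator $P$ on $H^2(\Omega)$ such that
\begin{align*}
Q(Pv)^{1/2}&\lesssim\sqrt\mu\,\Lambda^{2+\beta-k}\|v\|_k, &&2\le k\le2+\beta,\\
\|\A(v-Pv)\|&\lesssim\Lambda^{2-k}\|v\|_k, &&2\le k\le 2p+2 .
\end{align*}
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:adm}
Let $\delta\in(0,1)$. If $m_0$ is large enough, depending on $q$ and $\delta$, then with probability at least $1-\delta$ the blocks of all stages are admissible. The constants in {\rm(B1)} and {\rm(B2)} do not depend on $\eta_0$.
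\end{lemma}

\begin{lemma}\label{lem:jac}
For an admissible block, $|(\A Sa)(z)|\le C_0\sqrt\gamma\,|a|$ for all $a$ and $z$, with $C_0\lesssim1$.
\end{lemma}

From now on we fix $\eta_0=\frac12(C_0+1)^{-2}$. To control the motion of the hidden layer, we introduce the target accuracy $\nu$ and a radius $D$:
\begin{equation}\label{eq:D}
\nu=\Lambda^{2-s},\qquad D=D_0\Lambda^{\beta+\epsilon}\nu,\qquad \epsilon=\tfrac12\big(s-2-\tfrac d2\big)>0 .
\end{equation}
The constant $D_0\ge q^p$ is chosen later. Note that $\nu/D\le\min\{1,\sqrt\mu\}$.

\begin{lemma}\label{lem:rem}
If $m_0$ is large enough, depending on $D_0$, then in every stage, for $|\theta-\theta(0)|\le D$ and all $z$,
\[
\|N(\theta)\|_k\le\Lambda^{k-2}\nu\quad(0\le k\le2p+2),\qquad |\A N(\theta)(z)|\le\nu,\qquad \|\nabla_\theta\A N(\theta)(z)\|_{\rm op}\le\nu/D .
\]
\end{lemma}

\section{Convergence Analysis of SGD}\label{sec:sgd}
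In this section we condition on an initialization for which all blocks are admissible, and we take $m_0$ as in Lemma \ref{lem:rem}. Probabilities and expectations refer to the collocation points. Let $e_\ell=\phi_\ell-u$. We also use the error of the averaged functions, and a quantity that measures its loss and its gradient together:
\[
\bar e_\ell=e_{\ell-1}+\frac1T\sum_{t<T}\Phi(\theta(t)),\qquad
\Gamma_\ell^2=\|\A\bar e_\ell\|^2+\mu^{-1}|(\A S)^*\A\bar e_\ell|^2 .
\]
The first lemma describes one stage.

\begin{lemma}\label{lem:stage}
There are events $\GG_0\supset\GG_1\supset\cdots$, where $\GG_0$ is the whole space and $\GG_\ell$ is determined by the first $\ell$ stages, with the following properties. On $\GG_\ell$ all iterates of stage $\ell$ satisfy $|\theta(t)-\theta(0)|\le D$. Moreover, with
\[
h_\ell^2=\E\big[(Q(e_{\ell-1})+\nu^2)\one_{\GG_{\ell-1}}\big],
\]
where $Q$ and $\nu$ are those of stage $\ell$, we have
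\[
\P(\GG_{\ell-1}\setminus\GG_\ell)\lesssim\frac{h_\ell^2}{\mu D^2},\qquad
\E\big[(\mu|\bar\theta-\theta(0)|^2+\Gamma_\ell^2)\one_{\GG_\ell}\big]\lesssim h_\ell^2 .
\]
\end{lemma}

Since $e_\ell-\bar e_\ell=N(\bar\theta)-T^{-1}\sum_tN(\theta(t))$, Lemma \ref{lem:rem} shows that on $\GG_\ell$,
\begin{equation}\label{eq:ebar}
\|e_\ell-\bar e_\ell\|_k\le2\Lambda^{k-2}\nu\quad(0\le k\le2),\qquad \|\A(e_\ell-\bar e_\ell)\|\le2\nu .
\end{equation}

The loss alone does not control the $H^2$ error, because the penalty is weaker than the $H^{3/2}(\partial\Omega)$ norm. We therefore follow the error together with the high norm $\|\phi_\ell\|_{2p+2}$, which records the oscillations produced by training. A suitable combination of the two contracts from stage to stage.

\begin{lemma}\label{lem:rec}
There is $q_0$, depending only on $\Omega,\sigma,\kappa,p$, such that for $q\ge q_0$ and all $\ell\ge1$,
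\[
h_\ell\lesssim\nu_\ell,\qquad \E\big[\|e_\ell\|_2^2\one_{\GG_\ell}\big]\lesssim q^3\nu_\ell^2 .
\]
\end{lemma}

The gradient term in $\Gamma_\ell$ says that the averaged residual is almost orthogonal to the range of $\A S$. This approximate Galerkin orthogonality permits a duality argument.

\begin{lemma}\label{lem:dual}
For $0\le\tau\le\min\{2,\beta\}$ we have $\|\bar e_\ell\|_{2-\tau}\lesssim\Lambda^{-\tau}(\Gamma_\ell+\|\bar e_\ell\|_2)$.
\end{lemma}

These lemmas yield the main result.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold, and let $\phi_\ell$ be generated by \eqref{eq:block}--\eqref{eq:avg}. There are $\eta_0$ and $q_0$, depending only on $\Omega,\sigma,\kappa,p$, such that the following holds for every integer $q\ge q_0$ and every $\delta\in(0,1)$. If $m_0$ is large enough, depending only on $\Omega,\sigma,\kappa,p,s,q,\delta$, then with probability at least $1-\delta$ over the initialization there is an event $\GG$ with $\P(\GG)\ge1-\delta$ such that
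\begin{equation}\label{eq:main}
\E\big[\|\phi_\ell-u\|_k^2\cdot\one_\GG\big]^{1/2}\le C\,n_\ell^{-(s-k)/d}
\qquad\text{for all }\ell\ge1\text{ and }\max\{0,2-\beta\}\le k\le2 .
\end{equation}
Here $n_\ell$ is the total number of SGD steps, and $C$ depends only on $\Omega,\sigma,\kappa,p,s,k,q$.
\end{theorem}

\begin{remark}
For the usual norms, \eqref{eq:main} holds in the following dimensions.
\begin{center}
\begin{tabular}{lccc}
 & $H^2$: $n^{-(s-2)/d}$ & $H^1$: $n^{-(s-1)/d}$ & $L^2$: $n^{-s/d}$\\ \hline
tanh, $L^2$ penalty & $d\ge3$ & $d\ge5$ & $d\ge7$\\
softplus, $H^1$ penalty & $d\ge2$ & $d\ge3$ & $d\ge5$
\end{tabular}
\end{center}
The scales, penalties, step sizes and step counts depend on the upper bound $p$, but not on $s$ or on the desired accuracy. Given any budget of steps, returning the last completed stage loses only a constant factor.
\end{remark}

\section{Optimality and Computational Cost}\label{sec:opt}
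Each SGD step reads one value of $f$. We first compare \eqref{eq:main} with all algorithms that read the same number of values, whatever their running time.

\begin{theorem}\label{thm:lower}
Let $s>2+\frac d2$ and $0\le k\le2$. Consider an algorithm that knows $\Omega$ and $g$, evaluates $f$ at no more than $n\geq1$ adaptively chosen points, and returns $\tilde u$.
\begin{itemize}
\item[(i)] If it is randomized, then $\sup_{\|u\|_s\le1}\E[\|\tilde u-u\|_k^2]^{1/2}\gtrsim n^{-(s-k)/d}$.
\item[(ii)] If it is deterministic, then $\sup_{\|u\|_s\le1}\|\tilde u-u\|_0\gtrsim n^{-(s-2)/d}$.
\end{itemize}
\end{theorem}

\begin{remark}
By (i), every rate in \eqref{eq:main} is optimal. By (ii), when $\beta>0$ the PINN converges in $L^2$ and $H^1$ at a strictly better rate than the worst-case rate of any deterministic method. This includes PINNs with deterministic collocation points under any deterministic optimizer, and finite elements with deterministic quadrature. The familiar finite element rate $n^{-(s-1)/d}$ in $H^1$ presupposes exact integration of the source, or more smoothness than $f\in H^{s-2}$.
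\end{remark}

Next we ask whether larger batches would reduce the number of steps. We examine the extreme case of exact gradients, for the output weights.

\begin{theorem}\label{thm:batch}
Let the blocks be admissible, with $q$ large enough and the hidden weights frozen. Replace \eqref{eq:sgd} by gradient descent on $\mathcal L$. Allow any nondecreasing sequence of penalties, any numbers of steps, and in each stage any step size not exceeding the reciprocal of the largest eigenvalue of the Hessian, all chosen independently of the data. Then after $\ell$ stages with $n\ge1$ steps in total,
\[
\sup_{\|u\|_s\le1}\|\phi_\ell-u\|_2\gtrsim(\ell n)^{-(s-2)/d},
\]
whether each stage returns its last or its averaged iterate.
\end{theorem}

With $\ell=O(\log n)$ stages, an exact gradient step is therefore worth no more than a single-sample step, up to a logarithm.

Finally we count arithmetic operations. A step of \eqref{eq:sgd} touches every ridge neuron, so the scheme of Theorem \ref{thm:main} costs $O(n^2\log n)$. However, the analysis uses the linear part of a block only through (B1) and (B2), and these also hold for localized neurons. Let $B$ be the tensor product cardinal B-spline of degree $2p+2$, let $q$ be a power of two, and replace \eqref{eq:block} by
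\begin{equation}\label{eq:spline}
\Phi(x;a)=\sum_{i=0}^{\log_2\Lambda}2^{-i(\kappa+1/2)}\sum_{j}a_{ij}B(2^ix-j).
\end{equation}
The inner sum runs over those $j\in\mathbb Z^d$ for which the support meets $\overline\Omega$. Only $a$ is trained, starting from zero, and $\gamma,\eta,T$ are given by \eqref{eq:param}.

\begin{theorem}\label{thm:spline}
Let Assumption \ref{ass}{\rm(ii)--(iii)} hold. For the blocks \eqref{eq:spline}, with a suitable $\eta_0$ and $q\ge q_0$, the estimate \eqref{eq:main} holds with $\P(\GG)=1$. If drawing a point and evaluating the data cost $O(1)$, then $\phi_\ell$ is computed with $O(n_\ell\log n_\ell)$ operations and $O(n_\ell)$ storage.
\end{theorem}

This is the complexity of full multigrid up to one logarithm. The method needs no fitted mesh, no matrix assembly and no special treatment of cells cut by the boundary.

\section{Concluding remarks and discussions}\label{sec:concl}
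We have shown that SGD with fresh samples can train a two-layer PINN in a number of steps proportional to the number of source values that any solver must read. The ill-conditioning of the loss does not prevent this, provided that the weight scale, the penalty and the step size are coupled as in \eqref{eq:param} and the network is widened gradually.

The result has several limitations. First, it concerns rates in fixed dimension: the constants depend on $d$, and the values of $q$ and of the factor $q^{2p}$ given by the proof are pessimistic. Second, the $L^2$ penalty in $d=2$ is not covered, because there $\eta T\to0$, and we do not know whether \eqref{eq:main} holds for $k<2-\beta$. Third, nearly linear arithmetic cost is proved for spline neurons only. Fourth, each block stays close to its initialization. It would be interesting to know whether SGD can move neurons towards singularities and attain the rates of adaptive finite elements.

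\appendix

\section{Proofs for section \ref{sec:pre}}

\subsection{Preliminary estimates}
We use the standard extension, trace and interpolation theorems for Sobolev spaces \cite{LM}. For $k\ge2$ the map $v\mapsto(\Delta v,v|_{\partial\Omega})$ is an isomorphism from $H^k(\Omega)$ onto $H^{k-2}(\Omega)\times H^{k-1/2}(\partial\Omega)$:
\begin{equation}\label{eq:E1}
\|v\|_k\approx\|\Delta v\|_{k-2}+|v|_{k-1/2}.
\end{equation}
Moreover, for $v\in H^2(\Omega)$ and $0\le\tau\le2$,
\begin{equation}\label{eq:E2}
\|v\|_{2-\tau}\lesssim\sup_{\|\zeta\|_\tau\le1}\int_\Omega\zeta\,\Delta v+|v|_{3/2-\tau}.
\end{equation}
Indeed, $\tau=0$ is \eqref{eq:E1}. For $\tau=2$, apply Green's formula to $v$ and the solution of $\Delta\zeta=v$, $\zeta|_{\partial\Omega}=0$, which satisfies $\|\zeta\|_2+|\partial_n\zeta|_{1/2}\lesssim\|v\|_0$. Interpolation of the solution operator gives the other cases. The trace inequality $|v|_\kappa^2\lesssim\|v\|_\kappa\|v\|_{\kappa+1}$ and $\gamma=\Lambda^{3-2\kappa}$ imply
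\begin{equation}\label{eq:A}
\|\A v\|\lesssim\|v\|_2+\Lambda^2\|v\|_0 .
\end{equation}

We also need the following form of the operator Bernstein inequality with intrinsic dimension \cite{Minsker}. It is obtained by applying that inequality to the summands $\xi_r\otimes\xi_r-\Sigma$. They have norm at most $2M$, and their variance is dominated by $M\Sigma$, which has norm at most $M$ and trace at most $M^2$.

\begin{lemma}\label{lem:conc}
Let $\xi_1,\dots,\xi_m$ be i.i.d.\ in a separable Hilbert space, with $\|\xi_r\|^2\le M$, $M\ge1$, and let $\Sigma=\E[\xi_1\otimes\xi_1]$ have norm at most one. There is an absolute constant $C$ such that for $\delta'\in(0,1)$ and $m\ge CM\log(2M/\delta')$, we have $\|m^{-1}\sum_r\xi_r\otimes\xi_r-\Sigma\|_{\rm op}\le\frac12$ with probability at least $1-\delta'$.
\end{lemma}

\subsection{Blocks of infinite width}
Let $\varrho=\sigma^{(1+\kappa)}$, $\sigma_\Lambda(y)=\Lambda^{-\kappa}\sigma(\Lambda y)$ and $\varrho_\Lambda(y)=\Lambda\varrho(\Lambda y)$. Then $\sigma_\Lambda^{(1+\kappa)}=\varrho_\Lambda$, and the derivatives of $\sigma_\Lambda$ of order at most $\kappa$ are bounded on $[-3,3]$, uniformly in $\Lambda\geq1$. Choose $\rho_0\in(0,1]$ such that $\hat\varrho$ has no zero in $[-\rho_0,\rho_0]$. Let $\pi$ be the uniform distribution on $\Sph\times[-2,2]$, and put
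\[
\psi_{\omega,c}(x)=\sigma_\Lambda(\omega\cdot x-c),\qquad S_\infty h=\int h(\omega,c)\,\psi_{\omega,c}\d\pi,\qquad h\in L^2(\pi).
\]
We write $h_\omega=h(\omega,\cdot)$, and $\d\omega$ for the normalized measure on $\Sph$.

\begin{lemma}\label{lem:inf}
\begin{itemize}
\item[(i)] $\|\psi_{\omega,c}\|_k^2\lesssim\Lambda^{2(k-2-\beta)+d}$ for $k\ge2$, and $\|\A\psi_{\omega,c}\|^2\lesssim\gamma$.
\item[(ii)] $\|S_\infty h\|_k\lesssim\Lambda^{k-2-\beta}\|h\|_{L^2(\pi)}$ for $k\ge2+\beta$.
\item[(iii)] If $v\in L^2(\R^d)$ and $\hat v$ is supported in $\{|\xi|\le\rho_0\Lambda\}$, then there is $h$ with
\[
\|h\|_{L^2(\pi)}+\Lambda^{p+d/2}\|S_\infty h-v\|_{C^2(\overline\Omega)}\lesssim\|v\|_{H^{2+\beta}(\R^d)} .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Recall that $2+\beta=\frac{d+1}2+\kappa$. In (i) and (ii) the derivatives of order at most $\kappa$ are bounded pointwise, so it suffices to estimate those of order $1+\kappa$ in $H^{k-1-\kappa}(\Omega)$.

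(i) For $|\alpha|=1+\kappa$ we have $\partial^\alpha\psi_{\omega,c}=\omega^\alpha\varrho_\Lambda(\omega\cdot x-c)$. The map $F\mapsto F(\omega\cdot x-c)$ is bounded from $H^j(\R)$ to $H^j(\Omega)$ for integers $j\geq0$, and hence for all real $j\ge0$. Therefore
\[
\|\psi_{\omega,c}\|_k^2\lesssim1+\|\varrho_\Lambda\|^2_{H^{k-1-\kappa}(\R)}\lesssim\Lambda^{2k-1-2\kappa},
\]
which is the first claim. The second follows from the case $k=2$ and $|\psi_{\omega,c}|_\kappa\lesssim1$.

(ii) For $j\ge0$ and any family of profiles $F_\omega$,
\begin{equation}\label{eq:back}
\Big\|\int F_\omega(\omega\cdot x)\d\omega\Big\|^2_{j+(d-1)/2}\lesssim\int\|F_\omega\|_{H^j(\R)}^2\d\omega .
\end{equation}
To see this, split $F_\omega$ at frequency one. All derivatives of the low frequency part are bounded pointwise by $C\|F_\omega\|_{L^2}$. The contribution of the other part has the $d$-dimensional Fourier transform $c_d\rho^{1-d}(\hat F_\omega(\rho)+\hat F_{-\omega}(-\rho))$ at $\rho\omega$, $\rho>1$, and Plancherel's theorem in polar coordinates gives \eqref{eq:back}. Now extend $h_\omega$ by zero. For $|\alpha|=1+\kappa$,
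\[
\partial^\alpha S_\infty h=\frac14\int\omega^\alpha(h_\omega*\varrho_\Lambda)(\omega\cdot x)\d\omega,\qquad
\|h_\omega*\varrho_\Lambda\|_{H^j(\R)}\lesssim\Lambda^j\|h_\omega\|_{L^2(\R)} .
\]
Apply \eqref{eq:back} with $j=k-2-\beta$, for which $j+\frac{d-1}2=k-1-\kappa$.

(iii) Normalize $\|v\|_{H^{2+\beta}(\R^d)}=1$, and let $K=p+\frac d2$. Fourier inversion in polar coordinates gives $v(x)=\int v_\omega(\omega\cdot x)\d\omega$, where $\hat v_\omega(\rho)=c_d'|\rho|^{d-1}\hat v(\rho\omega)$. Define $H_\omega\in L^2(\R)$, with spectrum in $[-\rho_0\Lambda,\rho_0\Lambda]$, by $H_\omega*\varrho_\Lambda=v_\omega^{(1+\kappa)}$. Set
\[
M_\omega=\|H_\omega\|_{L^2(\R)}+\sum_{j\le\kappa}|v_\omega^{(j)}(0)| .
\]
We use Plancherel's theorem for the first term and the Cauchy--Schwarz inequality for the others. Since $|\rho|^{d-1+2j}(1+\rho^2)^{-2-\beta}$ is integrable for $j\le\kappa$, we obtain
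\[
M_\omega^2\lesssim\int_\R|\rho|^{d-1}(1+\rho^2)^{2+\beta}|\hat v(\rho\omega)|^2\d\rho,\qquad\text{hence}\qquad\int M_\omega^2\d\omega\lesssim1 .
\]
Let $V_\omega(y)=\int_{-2}^2H_\omega(c)\sigma_\Lambda(y-c)\d c$. Then
\[
(v_\omega-V_\omega)^{(1+\kappa)}(y)=\int_{|c|>2}H_\omega(c)\varrho_\Lambda(y-c)\d c ,
\]
which is $O(\Lambda^{-K}M_\omega)$ in $C^1[-1,1]$ because $\varrho$ is a Schwartz function. Thus $v_\omega-V_\omega=R_\omega+O(\Lambda^{-K}M_\omega)$ in $C^2[-1,1]$, where $R_\omega$ is the Taylor polynomial of degree $\kappa$ at zero. Its coefficients are $O(M_\omega)$.

It remains to represent $R_\omega$. Since $\int\varrho\ne0$, one of the limits $\sigma^{(\kappa)}(\pm\infty)$ is nonzero. Suppose that $\sigma_+=\sigma^{(\kappa)}(+\infty)\ne0$, and let $I=[-2,-\frac32]$; in the other case use $I=[\frac32,2]$. For $c\in I$, up to an error $O(\Lambda^{-K})$ in $C^2[-1,1]$,
\[
\sigma_\Lambda(y-c)=\sigma_+\quad(\kappa=0),\qquad \sigma_\Lambda(y-c)=\sigma_+(y-c)+\sigma_0/\Lambda\quad(\kappa=1),
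\]
with a constant $\sigma_0$. Hence there is a density $\tilde H_\omega$ on $I$, polynomial of degree at most $\kappa$ and of size $O(M_\omega)$, such that $\int_I\tilde H_\omega(c)\sigma_\Lambda(y-c)\d c=R_\omega(y)+O(\Lambda^{-K}M_\omega)$ in $C^2[-1,1]$. The function $h_\omega=4(H_\omega+\tilde H_\omega\one_I)$, restricted to $[-2,2]$, has the required properties.
\end{proof}

\subsection{Proof of Lemma \ref{lem:adm}}
Write $\psi_r=\psi_{\omega_r,c_r}$, so that $Sa=m^{-1/2}\sum_ra_r\psi_r$. In stage $\ell$ we apply Lemma \ref{lem:conc} three times, with $\delta'=2^{-\ell}\delta/3$ and $M\lesssim T=q^{2p}\Lambda^d$. The condition on $m$ in \eqref{eq:param} permits this if $m_0$ is large, and the total failure probability is at most $\delta$.

For $k\in\{2+\beta,2p+2\}$, work in $H^k(\Omega)$ with $\xi_r=\psi_r/(C\Lambda^{k-2-\beta})$. Since $\E[\psi_r\otimes\psi_r]=S_\infty S_\infty^*$, Lemma \ref{lem:inf}(i)--(ii) gives $\|\Sigma\|_{\rm op}\le1$ for a suitable $C$, and $\|\xi_r\|_k^2\lesssim\Lambda^d$. As $SS^*=m^{-1}\sum_r\psi_r\otimes\psi_r$, property (B1) follows.

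Next let $G_\infty=\E[\A\psi_r\otimes\A\psi_r]$ and $\xi_r=(G_\infty+\mu)^{-1/2}\A\psi_r$. Then $\|\Sigma\|_{\rm op}\le1$ and $\|\xi_r\|^2\lesssim\gamma/\mu\le T$. Lemma \ref{lem:conc} gives $G+\mu\succeq\frac12(G_\infty+\mu)$, and consequently
\[
Q(v)\le2\mu\langle\A v,(G_\infty+\mu)^{-1}\A v\rangle=2\min_h\big\{\|\A(S_\infty h-v)\|^2+\mu\|h\|_{L^2(\pi)}^2\big\}.
\]
Define $Pv$ by extending $v$ to $\R^d$, with an operator bounded on $H^k$ for $0\le k\le2p+2$, and truncating the Fourier transform to $|\xi|\le\rho_0\Lambda$. Since $q\le\Lambda$, we have $\gamma\Lambda^{-2p-d}\le\gamma/T\le\mu$. Lemma \ref{lem:inf}(iii) therefore yields
\[
Q(Pv)\lesssim\mu\|Pv\|^2_{H^{2+\beta}(\R^d)}\lesssim\mu\Lambda^{2(2+\beta-k)}\|v\|_k^2,\qquad 2\le k\le2+\beta .
\]
Finally $\|v-Pv\|_j\lesssim\Lambda^{j-k}\|v\|_k$ for $j\in\{0,2\}$, and \eqref{eq:A} gives the second estimate in (B2). \qed

\subsection{Proof of Lemma \ref{lem:jac}}
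We have $2+\beta<2+\frac d2<2p+2$. Define $\vartheta\in(0,1)$ by $2+\frac d2=(1-\vartheta)(2+\beta)+\vartheta(2p+2)$. Agmon's inequality and (B1) give
\[
\|\Delta Sa\|_{L^\infty(\Omega)}\lesssim\|Sa\|_{2+\beta}^{1-\vartheta}\|Sa\|_{2p+2}^{\vartheta}\lesssim\Lambda^{d/2-\beta}|a|=\sqrt\gamma\,|a| .
\]
Since $2+\beta>\frac d2+\kappa$, we also have $\|Sa\|_{C^\kappa(\overline\Omega)}\lesssim\|Sa\|_{2+\beta}\lesssim|a|$. This bounds the boundary components. \qed

\subsection{Proof of Lemma \ref{lem:rem}}
In this proof $C$ may depend on $D_0$. Since $\beta\le\frac{d-1}2$, we have $D=D_0\Lambda^{\beta-d/2-\epsilon}\le D_0$, and so $|w_r|\le C\Lambda$ in the ball under consideration. All derivatives of $\sigma$ of positive order are bounded. Hence for $|x|\le1$ and $|\alpha|\le2p+2$,
\[
\big|\nabla_{(w,b)}\partial_x^\alpha\big[\Lambda^{-\kappa}\sigma(w\cdot x+b)\big]\big|\le C\Lambda^{|\alpha|-\kappa}.
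\]
As $a(0)=0$, both $|a|$ and $|W-W(0)|$ are at most $D$. The mean value theorem and the Cauchy--Schwarz inequality give
\[
|\partial_x^\alpha N(\theta)|+D\,|\nabla_\theta\partial_x^\alpha N(\theta)|\le C\Lambda^{|\alpha|-2}\cdot\Lambda^{2-\kappa}m^{-1/2}D^2 .
\]
Using $\Lambda^{2\epsilon}\nu=\Lambda^{-d/2}$ and $2\beta=d-3+2\kappa$, we find
\[
\Lambda^{2-\kappa}m^{-1/2}D^2\le Cm_0^{-1/2}\Lambda^{2-\kappa+2\beta-d}\nu=Cm_0^{-1/2}\Lambda^{\kappa-1}\nu\le Cm_0^{-1/2}\nu .
\]
For large $m_0$ the three claims follow. Here we interpolate for noninteger $k$, and use $\sqrt\gamma\,\Lambda^{\kappa-2}\le1$ for the boundary components of $\A$. \qed

\section{Proofs for section \ref{sec:sgd}}

\subsection{Proof of Lemma \ref{lem:stage}}
We condition on the first $\ell-1$ stages, and write $\E'$ for the conditional expectation. Translate the parameters so that $\theta(0)=0$, and write $\theta_t=\theta(t)$. Let $J\theta=\A Sa$, and let $J_t\theta=(J\theta)(z_t)$. The residual at step $t$ and its sampled Jacobian are
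\[
r_t=\A e_{\ell-1}+J\theta_t+\A N(\theta_t),\qquad J_t+E_t,\quad\text{where } E_t=\nabla_\theta\A N(\theta_t)(z_t).
\]
Thus \eqref{eq:sgd} reads
\begin{equation}\label{eq:upd}
\theta_{t+1}=\theta_t-\eta(J_t+E_t)^\top r_t(z_t).
\end{equation}
Let $a^*$ attain the minimum in $Q(-e_{\ell-1})=Q(e_{\ell-1})$, and put $\theta^*=(a^*,0)$ and $r^*=\A e_{\ell-1}+J\theta^*$. Define
\[
X=|\theta^*|^2+4\eta\sum_{t<T}\big(|r^*(z_t)|^2+9\nu^2\big),\qquad \GG_\ell=\GG_{\ell-1}\cap\{X\le D^2/4\}.
\]
Since $\eta T=1/\mu$,
\begin{equation}\label{eq:X}
\mu\,\E'X\le36\big(Q(e_{\ell-1})+\nu^2\big).
\end{equation}
Markov's inequality gives the bound on $\P(\GG_{\ell-1}\setminus\GG_\ell)$.

\emph{Step 1: a pathwise inequality.}
Let $\chi_t$ be the indicator of the event that $|\theta^*|\le D$ and $|\theta_i|\le D$ for all $i\le t$. It is nonincreasing in $t$ and is determined before $z_t$ is drawn. Suppose that $\chi_t=1$. By Lemma \ref{lem:rem},
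\[
(J_t+E_t)(\theta_t-\theta^*)=r_t(z_t)-\varepsilon_t,\qquad|\varepsilon_t|\le|r^*(z_t)|+3\nu .
\]
By Lemma \ref{lem:jac} and the choice of $\eta_0$, we have $\eta\|J_t+E_t\|_{\rm op}^2\le\frac12$. Therefore
\begin{align*}
|\theta_{t+1}-\theta^*|^2&\le|\theta_t-\theta^*|^2-\tfrac32\eta|r_t(z_t)|^2+2\eta|r_t(z_t)||\varepsilon_t|\\
&\le|\theta_t-\theta^*|^2-\eta|r_t(z_t)|^2+4\eta\big(|r^*(z_t)|^2+9\nu^2\big).
\end{align*}
Summation gives
\[
\chi_t|\theta_{t+1}-\theta^*|^2\le X\quad(t<T),\qquad \eta\sum_{t<T}\chi_t|r_t(z_t)|^2\le X .
\]
On $\GG_\ell$ we have $|\theta^*|\le\sqrt X\le D/2$. Induction then shows that $\chi_t=1$ and $|\theta_t|\le2\sqrt X\le D$ for all $t\le T$. In particular $|\bar\theta|^2\le4X$ on $\GG_\ell$.

\emph{Step 2: the loss.}
Since $z_t$ is independent of $(\chi_t,r_t)$,
\begin{equation}\label{eq:res}
\frac1T\sum_{t<T}\E'\big[\chi_t\|r_t\|^2\big]=\frac1T\sum_{t<T}\E'\big[\chi_t|r_t(z_t)|^2\big]\le\mu\,\E'X .
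\end{equation}
We have $\A\bar e_\ell=T^{-1}\sum_tr_t$, so convexity gives $\E'[\|\A\bar e_\ell\|^2\one_{\GG_\ell}]\le\mu\E'X$.

\emph{Step 3: the gradient.}
Summing \eqref{eq:upd}, we obtain on $\GG_\ell$
\[
J^*\A\bar e_\ell=-\mu\theta_T-\frac1T\sum_{t<T}\chi_tE_t^\top r_t(z_t)+\frac1T\sum_{t<T}\chi_t\big(J^*r_t-J_t^\top r_t(z_t)\big).
\]
On $\GG_\ell$ the square of the first term is at most $4\mu^2X$. By \eqref{eq:res} and $\chi_t\|E_t\|_{\rm op}^2\le\nu^2/D^2\le\mu$, the second term has second moment at most $\mu^2\E'X$. The third term is an average of martingale differences. By Lemma \ref{lem:jac} and \eqref{eq:res}, its second moment is at most $C_0^2(\gamma/T)\mu\E'X=C_0^2\eta_0\mu^2\E'X$. Since $|J^*\A\bar e_\ell|=|(\A S)^*\A\bar e_\ell|$, the three steps show that
\[
\E'\big[(\mu|\bar\theta|^2+\Gamma_\ell^2)\one_{\GG_\ell}\big]\lesssim\mu\,\E'X\cdot\one_{\GG_{\ell-1}} .
\]
Now use \eqref{eq:X} and take expectations. \qed

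\subsection{Proof of Lemma \ref{lem:rec}}
Define
\[
x_\ell=\E\big[\|e_\ell\|_2^2\one_{\GG_\ell}\big]^{1/2},\qquad
y_\ell=\Lambda_\ell^{-2p}\,\E\big[\|\phi_\ell\|_{2p+2}^2\one_{\GG_\ell}\big]^{1/2},\qquad
V_\ell=x_\ell+q^{-p}y_\ell ,
\]
with $\Lambda_0=\nu_0=1$. Then $V_0=\|u\|_2\lesssim1$. Below, only the constants that multiply $\nu_\ell$ depend on $s$.

\emph{The correction is cheap.}
Write $e_{\ell-1}=Pe_{\ell-1}+(I-P)\phi_{\ell-1}-(I-P)u$. By (B2) and $\sqrt\mu\,\Lambda^\beta=\eta_0^{-1/2}q^{-p}$,
\[
Q(e_{\ell-1})^{1/2}\lesssim q^{-p}\|e_{\ell-1}\|_2+\Lambda_\ell^{-2p}\|\phi_{\ell-1}\|_{2p+2}+\nu_\ell .
\]
Since $\Lambda_\ell=q\Lambda_{\ell-1}$, this gives
\begin{equation}\label{eq:r1}
h_\ell\lesssim q^{-p}V_{\ell-1}+\nu_\ell .
\end{equation}

\emph{The high norm grows slowly.}
Let $\bar a$ be the output weights in $\bar\theta$. On $\GG_\ell$, (B1) and Lemma \ref{lem:rem} give
\[
\Lambda^{-2p}\|\Phi(\bar\theta)\|_{2p+2}\lesssim\Lambda^{-\beta}|\bar a|+\nu_\ell\le q^p\sqrt\mu\,|\bar a|+\nu_\ell .
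\]
By Lemma \ref{lem:stage},
\begin{equation}\label{eq:r2}
y_\ell\lesssim q^{-2p}y_{\ell-1}+q^ph_\ell+\nu_\ell .
\end{equation}

\emph{The loss and the high norm control the error.}
Let $\Pi_\lambda$ be the spectral projection of $(1-\Delta_\partial)^{1/2}$ onto $[1,\lambda]$. Then
\[
|\Pi_{q\Lambda}e_\ell|_{3/2}\le(q\Lambda)^{3/2-\kappa}|e_\ell|_\kappa\le q^{3/2}\|\A e_\ell\| .
\]
Applying the trace theorem to $\phi_\ell$ and $u$ separately, we also get
\[
|(I-\Pi_{q\Lambda})e_\ell|_{3/2}\lesssim(q\Lambda)^{-2p}\|\phi_\ell\|_{2p+2}+\nu_\ell .
\]
Together with \eqref{eq:E1}, \eqref{eq:ebar} and Lemma \ref{lem:stage}, these bounds imply
\begin{equation}\label{eq:r3}
x_\ell\lesssim q^{3/2}(h_\ell+\nu_\ell)+q^{-2p}y_\ell .
\end{equation}

Inserting \eqref{eq:r1} into \eqref{eq:r2} and \eqref{eq:r3} gives
\[
V_\ell\le C_1q^{3/2-p}V_{\ell-1}+C_2q^{3/2}\nu_\ell ,
\]
where $C_1,C_2$ do not depend on $q$, and $C_1$ does not depend on $s$. We have $\nu_{\ell-1}=q^{s-2}\nu_\ell\le q^{p-2}\nu_\ell$. For $q\ge q_0:=\max\{2,4C_1^2\}$ it follows that
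\[
\frac{V_\ell}{\nu_\ell}\le\frac12\,\frac{V_{\ell-1}}{\nu_{\ell-1}}+C_2q^{3/2}.
\]
Hence $V_\ell\lesssim q^{3/2}\nu_\ell$ for all $\ell\geq0$. By \eqref{eq:r1}, $h_\ell\lesssim(q^{-1/2}+1)\nu_\ell\lesssim\nu_\ell$. \qed

\subsection{Proof of Lemma \ref{lem:dual}}
Write $e=\bar e_\ell$. For $v\in H^{2+\tau}(\Omega)$ and any $a\in\R^m$,
\[
\langle\A e,\A v\rangle=\langle\A e,\A(v-Sa)\rangle+a\cdot(\A S)^*\A e .
\]
Apply the Cauchy--Schwarz inequality and minimize over $a$. Since $\tau\le\beta$, we may use (B2) with $k=2+\tau$, and we obtain
\begin{equation}\label{eq:orth}
|\langle\A e,\A v\rangle|\le\Gamma_\ell\,Q(v)^{1/2}\lesssim\Gamma_\ell\,\Lambda^{-\tau}\|v\|_{2+\tau}.
\end{equation}
First let $\Delta v=\zeta\in H^\tau(\Omega)$ and $v|_{\partial\Omega}=0$. Then \eqref{eq:orth} and \eqref{eq:E1} give
\[
\int_\Omega\zeta\,\Delta e\lesssim\Gamma_\ell\Lambda^{-\tau}\|\zeta\|_\tau .
\]
Next let $v$ be harmonic with boundary values $(1-\Delta_\partial)^{3/2-\tau-\kappa}\Pi_\Lambda e$. Then
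\[
\langle\A e,\A v\rangle=\gamma|\Pi_\Lambda e|_{3/2-\tau}^2,\qquad
\|v\|_{2+\tau}\lesssim|\Pi_\Lambda e|_{9/2-\tau-2\kappa}\le\gamma|\Pi_\Lambda e|_{3/2-\tau}.
\]
By \eqref{eq:orth}, $|\Pi_\Lambda e|_{3/2-\tau}\lesssim\Gamma_\ell\Lambda^{-\tau}$. Finally,
$|(I-\Pi_\Lambda)e|_{3/2-\tau}\le\Lambda^{-\tau}|e|_{3/2}\lesssim\Lambda^{-\tau}\|e\|_2$. Insert these three estimates into \eqref{eq:E2}. \qed

\subsection{Proof of Theorem \ref{thm:main}}
The constants are chosen in the order $\eta_0$, $q$, $D_0$, $m_0$. The first was fixed after Lemma \ref{lem:jac}, and $q_0$ is given by Lemma \ref{lem:rec}. For any $D_0\ge q^p$, take $m_0$ so large that Lemmas \ref{lem:adm} and \ref{lem:rem} apply, and suppose that all blocks are admissible. Let $\GG=\bigcap_\ell\GG_\ell$. By Lemmas \ref{lem:stage} and \ref{lem:rec}, together with \eqref{eq:Q} and \eqref{eq:D},
\[
1-\P(\GG)\lesssim\sum_{\ell\ge1}\frac{\nu_\ell^2}{\mu_\ell D_\ell^2}\le\frac{q^{2p}}{D_0^2}\sum_{\ell\ge1}q^{-2\epsilon\ell}.
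\]
The implied constant does not depend on $D_0$ or $m_0$. So we can fix $D_0$ such that $\P(\GG)\ge1-\delta$.

Let $k=2-\tau$ with $0\le\tau\le\min\{2,\beta\}$. By Lemma \ref{lem:dual} and \eqref{eq:ebar}, on $\GG_\ell$ we have
\[
\|e_\ell\|_k\lesssim\Lambda_\ell^{-\tau}\big(\Gamma_\ell+\|e_\ell\|_2+\nu_\ell\big).
\]
Lemmas \ref{lem:stage} and \ref{lem:rec} now give $\E[\|e_\ell\|_k^2\one_\GG]^{1/2}\lesssim q^{3/2}\Lambda_\ell^{k-s}$. Since $n_\ell\le2q^{2p}\Lambda_\ell^d$, this proves \eqref{eq:main}. \qed

\section{Proofs for section \ref{sec:opt}}

\subsection{Proof of Theorem \ref{thm:lower}}
Fix a ball $\Omega'$ with closure in $\Omega$, and choose in it $2n$ disjoint open cubes $x_j+(0,h)^d$ with $h\approx n^{-1/d}$. Let $0\le\psi\in C_c^\infty((0,1)^d)$ be nonzero, and put $\psi_j=h^{-d/2}\psi((\cdot-x_j)/h)$. In both parts $g=0$.

(i) The functions $\zeta_j=h^2\Delta\psi_j$ have disjoint supports, and $\|\zeta_j\|_0\approx1$. With independent uniform signs $\varepsilon_j$, let
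\[
u=c\,h^sn^{-1/2}\sum_j\varepsilon_j\zeta_j .
\]
Then $\|u\|_i\lesssim ch^{s-i}$ for integers $i$, so by interpolation $\|u\|_s\le1$ if $c$ is small. A value of $f=\Delta u$ depends on at most one sign. Conditionally on the internal randomness of the algorithm and on the signs of the cubes it visits, the other signs, at least $n$ in number, are still independent and uniform. Hence
\[
\E\sum_j\langle\tilde u-u,\zeta_j\rangle^2\gtrsim h^{2s}.
\]
On the other hand, $\sum_j\langle v,\zeta_j\rangle^2\lesssim h^{2k}\|v\|_k^2$. For $k=0$ this is Bessel's inequality, for $k=2$ it follows from $\langle v,\zeta_j\rangle=h^2\langle\Delta v,\psi_j\rangle$, and the other cases follow by interpolation. Thus $\E\|\tilde u-u\|_k^2\gtrsim h^{2(s-k)}$ on average over the signs, and therefore for one choice of them.

(ii) Run the algorithm with $f=0$. At least $n$ cubes contain none of its points. Let $f=c\,h^{s-2+d/2}\sum_j\psi_j$, where the sum is over these cubes. Then $\|f\|_{s-2}\lesssim c$, and by \eqref{eq:E1} the solution satisfies $\|u\|_s\le1$ if $c$ is small. The algorithm returns the same function for $f$ and $-f$, so one of the two errors is at least $\|u\|_0$. Fix $\zeta\in C_c^\infty(\Omega)$ equal to one on $\Omega'$. Then
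\[
\|u\|_0\gtrsim\int_\Omega u\,\Delta\zeta=\int_\Omega f\gtrsim h^{s-2}.
\]
This proves (ii). \qed

\subsection{Proof of Theorem \ref{thm:batch}}
Denote the penalty, step size and step count of the modified stage by $\gamma',\eta',T'$. Unprimed symbols keep their meaning from \eqref{eq:param} and \eqref{eq:Q}.

We first bound the step size. Since $\Lambda^{-2p}\le\sqrt\mu$, property (B2) for the constant function gives $Q(1)\lesssim\mu$. So there is $a$ with $|a|\lesssim1$ and $|Sa-1|_\kappa^2\lesssim\mu/\gamma\lesssim1/T$. For large $q$ this implies $|Sa|_\kappa\ge\frac12$. The largest eigenvalue of the Hessian is at least $\gamma'|Sa|_\kappa^2/|a|^2$, and hence $\eta'\gamma'\lesssim1$.

Take $f=0$ and $g=Y$, where $(1-\Delta_\partial)Y=\lambda^2Y$ and $|Y|_\kappa=1$. The quantity $\mathcal L/\gamma'$ starts at $\frac12$. It does not increase under a gradient step or when $\gamma'$ is raised, and by convexity its value at an averaged iterate is at most its value at the start of the stage. The descent inequality $|a(t+1)-a(t)|^2\le2\eta'(\mathcal L(t)-\mathcal L(t+1))$ and the Cauchy--Schwarz inequality give
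\[
|a(t)|^2\le\eta'\gamma'T'\lesssim T'\qquad(t\le T')
\]
in every stage. By (B1), $\|\phi_\ell\|_{2+\beta}\lesssim\sum_{i\le\ell}(T_i')^{1/2}\le\sqrt{\ell n}$. Since $\frac32+\beta=\kappa+\frac d2$, the trace theorem gives
\[
|\langle\phi_\ell,Y\rangle_{H^\kappa(\partial\Omega)}|\le\lambda^{-d/2}|\phi_\ell|_{\kappa+d/2}\lesssim\lambda^{-d/2}\sqrt{\ell n}.
\]
By Weyl's law we can choose $\lambda\approx(\ell n)^{1/d}$ so that the left side is at most $\frac12$. Then $\|\phi_\ell-u\|_2\gtrsim|\phi_\ell-Y|_{3/2}\ge\frac12\lambda^{3/2-\kappa}$, whereas $\|u\|_s\lesssim\lambda^{s-1/2-\kappa}$. The method is linear in the data, so normalizing $u$ gives an error of order at least $\lambda^{2-s}$. \qed

\subsection{Proof of Theorem \ref{thm:spline}}
Let $U_i$ be the closed span of $\{B(2^i\cdot-j)\}_{j\in\mathbb Z^d}$ in $L^2(\R^d)$, let $P_i$ be the orthogonal projection onto $U_i$, and put $P_{-1}=0$. We use the following standard facts \cite[Chapter 3]{Cohen}. The spaces $U_i$ are nested, and the functions $2^{id/2}B(2^i\cdot-j)$ form a Riesz basis of $U_i$ with constants independent of $i$. For $0<k\le2p+2$ and $v_i\in U_i$,
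\begin{equation}\label{eq:mra}
\Big\|\sum_iv_i\Big\|_{H^k(\R^d)}^2\lesssim\sum_i2^{2ik}\|v_i\|_{L^2}^2,\qquad
\sum_{i\ge0}2^{2ik}\|(P_i-P_{i-1})v\|_{L^2}^2\approx\|v\|_{H^k(\R^d)}^2 .
\end{equation}
Since $\kappa+\frac12+\frac d2=2+\beta$, the part of \eqref{eq:spline} on level $i$ has $L^2(\R^d)$ norm comparable to $2^{-i(2+\beta)}(\sum_ja_{ij}^2)^{1/2}$. The first estimate in \eqref{eq:mra} therefore gives (B1).

For (B2), extend $v$ to $\R^d$ and let $Pv=P_{\log_2\Lambda}v$. Expand each $(P_i-P_{i-1})v$ in the basis of $U_i$, and discard the terms whose support misses $\overline\Omega$. This gives $Pv=Sa$ on $\Omega$, with
\[
|a|^2\lesssim\sum_{2^i\le\Lambda}2^{2i(2+\beta)}\|(P_i-P_{i-1})v\|_{L^2}^2\lesssim\Lambda^{2(2+\beta-k)}\|v\|_k^2,\qquad 2\le k\le2+\beta .
\]
Moreover, \eqref{eq:mra} implies $\|v-Pv\|_j\lesssim\Lambda^{j-k}\|v\|_k$ for $j\in\{0,2\}$ and $2\le k\le2p+2$. With \eqref{eq:A}, this proves (B2).

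Here $N=0$. The proof of Lemma \ref{lem:stage} thus applies with $E_t=0$ and $D=\infty$, and every $\GG_\ell$ is the whole space. Lemmas \ref{lem:jac}, \ref{lem:rec} and \ref{lem:dual} and the last paragraph of the proof of Theorem \ref{thm:main} are unchanged. This gives \eqref{eq:main}.

A block has $O(\Lambda^d)$ coefficients, and $O(\log\Lambda)$ of its neurons are active at any point. Its neurons include those of all earlier blocks, so $\phi_{\ell-1}$ is stored in one array of the same size. The stochastic gradient $g_t$ in \eqref{eq:sgd} therefore has $O(\log\Lambda)$ nonzero entries, and is computed in $O(\log\Lambda)$ operations. The average
\[
\bar a=-\frac\eta T\sum_{t<T}(T-1-t)\,g_t
\]
is accumulated at the same cost per step. Summing over the stages gives the stated bounds. \qed

\end{document}
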